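\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ind}{ind}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}

\title{A Smoothness Ceiling for Context-Aware Regression without Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Context-Aware Local Polynomial Regression (GC-LPR) estimates a context-smoothed mean $m_W$, and its pointwise theory gives a faster rate for each additional derivative of this target. We determine how much of that gain can hold uniformly over context kernels and designs. We consider bounded responses, a symmetric $[0,1]$-valued kernel with unit diagonal on a finite context set, a $\beta$-H\"older target in $d$ fitting coordinates, and squared error averaged over the design. The kernel is measured by its maximum diversity $D\le n$, which for a graph is the independence number. When the fitting coordinates have a density bounded above and below in every context, the minimax risk has order $(D/n)^{2\beta/(2\beta+d)}$ and clipped GC-LPR attains it. With no design assumption and $d\ge3$, this remains the minimax rate for every kernel as long as $\beta<2d/(d-1)$. Beyond that threshold, the worst-case risk at a given small ratio $D/n$ is $(D/n)^{4/(d+3)+o(1)}$, however large $\beta$ is. The lower bound applies to all estimators. It uses kernels, built from point--hyperplane incidences, whose diversity grows with $n$.
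\end{abstract}
\end{frontmatter}

\section{Introduction}

Local Polynomial Regression (LPR) turns smoothness into accuracy. A regression function with $\beta$ derivatives in $d$ variables can be estimated with squared error $n^{-2\beta/(2\beta+d)}$ \citep{stone1982}. When the error is averaged over the design, suitable estimators reach this rate for every design on a cube \citep{gyorfi2002}.

\citet{shulman2026} proposed GC-LPR, which fits a polynomial in Euclidean coordinates $Z$ and weights each observation by a kernel $W$ on an auxiliary context $C$. The method estimates a context-smoothed mean $m_W$. The analysis in that paper allows any bounded, symmetric, nonnegative context kernel, places the smoothness assumption on $m_W$, and arrives at the classical bias and variance orders. It concerns one fixed kernel, design and query. On a large network, however, there may be few observations per node, and each node may occupy a small part of the $Z$-space. We ask whether the classical gain from smoothness survives in that regime, for GC-LPR or for any other estimator.

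We use bounded responses, finite context sets and design-averaged squared error. The relevant sample size is then $n/D$, where $D$ is the maximum diversity of $W$. Two cases behave classically at every smoothness level. If the contexts overlap in $Z$, the minimax rate is $(D/n)^{2\beta/(2\beta+d)}$ for every kernel. If the kernel selects one of $D$ categories, that rate is attainable for every design.

Our main result is that the two cases cannot be combined. For $d\ge3$, the worst minimax risk over all sample sizes and kernels with $D/n\le t$, with the design unrestricted, is
\begin{equation}
\label{eq:main}
t^{\,\min\left\{\frac{2\beta}{2\beta+d},\ \frac{4}{d+3}\right\}+o(1)}\qquad(t\to0).
\end{equation}
The exponent stops improving at
\[
\beta_d:=\frac{2d}{d-1}.
\]
The rate associated with local linear fitting ($\beta=2$) can therefore be guaranteed for every kernel and design. For $d\ge4$, the rate associated with local quadratic fitting ($\beta=3$) cannot be guaranteed by any method. The hard kernels depend on $n$, and the hard distributions satisfy the pointwise regularity assumptions of \citet{shulman2026} at almost every query.

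The next sections fix the notation, define the risk and an estimator, discuss earlier work, and state the bounds. The proofs are in~\ref{app:proofs}.

\section{Background and Notation}

This section recalls GC-LPR and the quantity we use to measure a context kernel.

\subsection{Generalized Context-Aware LPR}

Let $(Z_i,C_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of $(Z,C,Y)\in[0,1]^d\times\Ccal\times[-1,1]$, where $\Ccal$ is finite. A \emph{context kernel} is a symmetric function $W:\Ccal\times\Ccal\to[0,1]$ with $W(c,c)=1$. A product of context kernels is again one, so compound kernels are included. The context-smoothed mean is
\[
m_W(z;c)=\frac{\E[Y\,W(c,C)\mid Z=z]}{\E[W(c,C)\mid Z=z]}.
\]
Let $r_p$ be the vector of monomials of degree at most $p$. The GC-LPR estimate at $(z,c)$ is the intercept of a minimizer $\theta$ of
\begin{equation}
\label{eq:gclpr}
\sum_{i=1}^n\big(Y_i-r_p(t_i)^\top\theta\big)^2K_0(t_i)\,W(c,C_i),\qquad t_i=(Z_i-z)/h.
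\end{equation}
We take $K_0=\one_{[-1,1]^d}$. \emph{Clipped} GC-LPR truncates the estimate to $[-1,1]$, and returns zero if the minimizer is not unique.

For $\beta>0$ put $p=\lceil\beta\rceil-1$. The H\"older ball $\Hcal^\beta$ consists of the functions on $\R^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by one, with those of order $p$ being $(\beta-p)$-H\"older with constant one. We set $\beta_1=\infty$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\beta$ and, where they occur, the parameters $f_0$ and $\alpha$ introduced below. They never depend on $\Ccal$, $W$ or $n$.

\subsection{Maximum Diversity}

The \emph{maximum diversity} of $W$ \citep{leinster2016} is
\begin{equation}
\label{eq:diversity}
D(W)=\max_\mu\ \frac{1}{\mu^\top W\mu},
\end{equation}
where $\mu$ ranges over probability vectors on $\Ccal$. It equals $1$ when $W\equiv1$ and $|\Ccal|$ when $W$ is the identity. If $W$ indicates equality or adjacency in a graph $G$, then $D(W)$ is the independence number $\ind(G)$ \citep{motzkin1965}.

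\section{Distribution-Free Context-Aware Regression}

\subsection{Modeling Convention: The Risk for the Context-Smoothed Mean}

Let $\Pcal_\beta(W)$ be the set of laws of $(Z,C,Y)$ such that, for each $c\in\Ccal$, some $u_c\in\Hcal^\beta$ satisfies
\begin{equation}
\label{eq:model}
\E\big[W(c,C)\,(Y-u_c(Z))\mid Z\big]=0.
\end{equation}
Thus $m_W(\cdot;c)$ agrees with a function in $\Hcal^\beta$ where it is defined. As in \citet{shulman2026}, smoothness is required of the smoothed target only. Since $W(c,c)=1$, the target is defined at almost every query. The minimax risk is
\[
\Rcal_n(W)=\inf_{\hat m}\ \sup_{P\in\Pcal_\beta(W)}\E\big[(\hat m(Z,C)-m_W(Z;C))^2\big],
\]
where the query $(Z,C)$ is drawn from $P$ independently of the sample. Estimators may depend on $W$ and $\beta$.

\subsection{Estimator}
\label{s:estimator}

For unrestricted designs we replace the polynomial fit by optimal linear weights. At a query $(z,c)$, keep observation $i$ with probability $W(c,C_i)$, independently over $i$. Let $I$ be the set of kept indices. The \emph{thinned estimator} is $\hat m(z,c)=\sum_{i\in I}\hat\ell_iY_i$, where
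\begin{equation}
\label{eq:thinned}
\hat\ell=\argmin_{\ell\in\R^I}\Big\{\|\ell\|_2^2+\sup_{u\in\Hcal^\beta}\Big(u(z)-\sum_{i\in I}\ell_iu(Z_i)\Big)^2\Big\}.
\end{equation}
By \eqref{eq:model}, the kept observations have regression function $u_c$. Averaging over the thinning removes the randomization and cannot increase the risk.

\paragraph{Example (exact context selection)}
Let $W$ be the identity on $D$ categories. Piecewise polynomials on cubes of side $h$, taken separately in each category, form a linear space of dimension $M\asymp Dh^{-d}$. They approximate $m_W$ within $O(h^\beta)$. For bounded responses, the estimator of \citet{forster2002} has expected excess risk $O(M/n)$ over any such space under any design. Hence $\Rcal_n(W)\lesssim(D/n)^{2\beta/(2\beta+d)}$ for every $\beta$. The ceiling in \eqref{eq:main} thus requires smoothing across contexts.

\section{Related Work}

The problem connects regression under irregular designs with the combinatorics of similarity kernels and with incidence geometry.

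\subsection{Mixed Data and Irregular Designs}

\citet{racine2004} smooth over categorical variables, and \citet{schafgans2026} study kernel regression on products of metric spaces. \citet{gaiffas2005} shows how a degenerate design slows pointwise estimation. For ordinary regression, averaging the loss over the design removes this effect \citep{gyorfi2002,forster2002,mourtada2021}. We borrow the leave-one-out argument used in that literature. The weights in \eqref{eq:thinned}, and their relation to a modulus of continuity, go back to \citet{sacks1978} and \citet{donoho1994}.

\subsection{Diversity and Independence Numbers}

\citet{leinster2016} prove that \eqref{eq:diversity} is the common maximum of a whole family of diversity measures. Lemma~\ref{lem:diversity}(a) is a case of their theorem, and for graphs it is a weighted Caro--Wei inequality. \citet{mannor2011} use such an inequality to show that the independence number governs bandit learning with side observations. Proposition~\ref{prop:overlap} combines these ideas with standard LPR arguments and serves as our benchmark.

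\subsection{Incidences and Low-Rank Representations of Graphs}

Our hard graphs attach a point and a function to each vertex. The function vanishes at the points of the neighbors but not at the vertex's own point. For affine functions this is a real minrank representation of the complementary graph. \citet{chawin2023} show that bounded rank of this kind does not bound the chromatic number. We need a quantitative statement about the independence ratio, with a sharp dependence on the size of the nonzero value.

\citet{cohen2024} prove that large families of incident point--line pairs contain further approximate incidences, using a high--low frequency decomposition. Lemma~\ref{lem:linked} has a similar aim, but concerns exact two-way incidences at a prescribed offset in dimension at least three. Its proof is a spectral bound of the type studied by \citet{bachoc2014}. The passage to a finite graph uses the sampling and deletion method of \citet{erdos1959}. The upper bound touches a function by paraboloids, an idea familiar from elliptic equations \citep{savin2007}.

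To our knowledge, the threshold $\beta_d$ and the bounds on both sides of it (Propositions~\ref{prop:upper} and~\ref{prop:lower}) are new.

\section{Theoretical Properties}

We first record why $D(W)$ acts as an effective number of contexts.

\begin{lemma}[Effective number of contexts]
\label{lem:diversity}
Let $W$ be a context kernel and $D=D(W)$.
\begin{enumerate}
\item[(a)] Every probability vector $\mu$ satisfies $\sum_{c:\mu_c>0}\mu_c/(W\mu)_c\le D$.
\item[(b)] There is a set $S\subset\Ccal$ with $|S|\ge D/8$ such that $\sum_{c'\in S\setminus\{c\}}W(c,c')\le1/2$ for all $c\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $g=W\mu$, and let $\nu_c=\mu_c/g_c$ on the support of $\mu$ and $\nu_c=0$ elsewhere. The symmetry of $W$ and the inequality $2/(g_cg_{c'})\le g_c^{-2}+g_{c'}^{-2}$ give $\nu^\top W\nu\le\sum_c\nu_c$. By \eqref{eq:diversity}, $\nu^\top W\nu\ge(\sum_c\nu_c)^2/D$.

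(b) Draw $\lceil D/4\rceil$ contexts $c_i$ independently from a maximizer in \eqref{eq:diversity}. Each sum $\sum_{j\ne i}W(c_i,c_j)$ has mean at most $1/4$. So for some outcome at least half of these sums are at most $1/2$. The corresponding contexts are distinct, and they form $S$.
\end{proof}

\subsection{Assumptions}

\begin{assumption}[Kernel and data]
\label{ass:data}
$W$ is a context kernel on a finite set, $D=D(W)\le n$, and the sample is i.i.d.\ from a law in $\Pcal_\beta(W)$.
\end{assumption}

\begin{assumption}[Overlap]
\label{ass:overlap}
For a fixed $f_0\in(0,1]$ and each context $c$ of positive probability, the conditional density of $Z$ given $C=c$ lies in $[f_0,1/f_0]$ on $[0,1]^d$.
\end{assumption}

Only Proposition~\ref{prop:overlap} uses Assumption~\ref{ass:overlap}.

\subsection{Attainable Rates}

\begin{proposition}[Minimax rate under overlap]
\label{prop:overlap}
Let $d\ge1$ and $\beta>0$. Under Assumptions~\ref{ass:data} and~\ref{ass:overlap}, clipped GC-LPR with $h=(D/n)^{1/(2\beta+d)}$ has risk $\lesssim(D/n)^{2\beta/(2\beta+d)}$. Conversely, every context kernel with $D\le n$ satisfies
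\[
\Rcal_n(W)\gtrsim(D/n)^{2\beta/(2\beta+d)},
\]
even if $Z$ is required to be uniform and independent of $C$.
\end{proposition}
Proof in~\ref{app:overlap}. Without overlap, the problem becomes geometric. Call a finite family of pairs $(z_i,u_i)\in[0,1]^d\times\Hcal^\beta$ an \emph{$\eps$-family} if $u_i(z_i)=\eps$ for all $i$. Call it \emph{separated} if
\[
\max\{|u_i(z_j)|,\,|u_j(z_i)|\}>\eps/2\qquad\text{for all }i\ne j.
\]

\begin{lemma}[Large separated subfamilies]
\label{lem:separated}
For $0<\eps\le1$, every $\eps$-family of size $N$ has a separated subfamily of size $\gtrsim N/\chi(\eps)$, where
\[
\chi(\eps)=
\begin{cases}
\eps^{-d/\beta}&\text{if }\beta<\beta_d\text{ and }\beta\le3,\\
\eps^{-(d-1)/2}\log^3(e/\eps)&\text{if }d\ge3\text{ and }\beta\ge\beta_d.
\end{cases}
\]
\end{lemma}
Proof in~\ref{app:separated}. For $d\ge3$ we have $\beta_d\le3$, so the two cases cover every $\beta$.

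\begin{proposition}[Distribution-free upper bound]
\label{prop:upper}
Under Assumption~\ref{ass:data} alone, the risk of the thinned estimator is
\[
\lesssim
\begin{cases}
(D/n)^{2\beta/(2\beta+d)}&\text{if }\beta<\beta_d\text{ and }\beta\le3,\\[2pt]
\big\{(D/n)\log^3(en/D)\big\}^{4/(d+3)}&\text{if }d\ge3\text{ and }\beta\ge\beta_d.
\end{cases}
\]
\end{proposition}
Proof in~\ref{app:upper}. In the first case this matches Proposition~\ref{prop:overlap} up to a constant, for every kernel.

\subsection{The Smoothness Ceiling}

Fix $d\ge3$, put $k=d-1$, and fix $0<\alpha<k/2$. Identify an affine function $\phi(s)=\phi_0+\phi_1^\top s$ on $\R^k$ with its coefficient vector. Let $\Omega=[0,1]^k\times[0,1]^{k+1}$. Given $\eps>0$, attach to each $x=(s,\phi)\in\Omega$ a point of $\R^d$ and an affine function on $\R^d$:
\begin{equation}
\label{eq:flag}
z_x=(s,\ \phi(s)+\eps),\qquad u_x(v,t)=t-\phi(v).
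\end{equation}
Then $u_x(z_x)=\eps$. Call $x$ and $x'$ \emph{linked} if $u_x(z_{x'})=u_{x'}(z_x)=0$. Writing $x'=(s',\phi+\psi)$, this means $\psi(s)=\eps$ and $\psi(s')=-\eps$. Equivalently, $s\neq s'$ and
\begin{equation}
\label{eq:psi}
\psi(v)=\eps\,\frac{|v-s'|^2-|v-s|^2}{|s-s'|^2}+b^\top(v-s)\qquad\text{for some }b\perp s-s'.
\end{equation}
On the linked pairs in $\Omega\times\Omega$, define the measure
\[
d\Lambda=|s-s'|^{\alpha-k}\,|b|^{\alpha-k+1}\,db\,d\phi\,ds\,ds',
\]
where $db$ is Lebesgue measure on the $(k-1)$-dimensional space $(s-s')^\perp$.

\begin{lemma}[Dense sets contain linked pairs]
\label{lem:linked}
There are $\kappa_1,\kappa_2>0$, depending only on $d$ and $\alpha$, such that for every $\eps>0$ and every Borel set $A\subset\Omega$,
\[
\Lambda(A\times A)\ge\kappa_1\vol(A)^2-\kappa_2\,\eps^\alpha\vol(A).
\]
\end{lemma}
Proof in~\ref{app:linked}.

\begin{lemma}[Finite graphs with smooth witnesses]
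\label{lem:graph}
Let $\beta>0$. There are $\eps_0,B>0$ such that, for all $\eps\le\eps_0$ and $N_*\ge\eps^{-B}$, there is a graph $G$ on $N$ vertices with
\[
N_*\le N\lesssim N_*,\qquad \ind(G)\lesssim\eps^\alpha N.
\]
Its vertices carry points $z_x\in(0,1)^d$, distinct within each closed neighborhood, and infinitely differentiable functions $u_x\in\Hcal^\beta$ such that
\[
u_x(z_x)=\eps,\qquad u_x(z_y)=0\quad\text{for every neighbor $y$ of $x$}.
\]
\end{lemma}
Proof in~\ref{app:graph}.

\begin{proposition}[Lower bound at every smoothness level]
\label{prop:lower}
Let $d\ge3$, $\beta>0$ and $0<\alpha<(d-1)/2$. There are $\vartheta\in(0,1)$ and $n_0$, depending only on $(d,\beta,\alpha)$, with the following property. Whenever $n\ge n_0$ and $n^{1-\vartheta}\le D\le n$, some context kernel $W$ satisfies
\[
D(W)\le D,\qquad \Rcal_n(W)\gtrsim(D/n)^{2/(2+\alpha)}.
\]
The bound holds within a family of laws that share one known distribution of $(Z,C)$, under which $Z$ has an infinitely differentiable density in each context.
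\end{proposition}
Proof in~\ref{app:lower}. Three features of the construction help to interpret the bound:
\begin{itemize}
\item \textbf{Many neighbors, little information:} The observations that a query borrows from neighboring vertices lie almost on a hyperplane. That hyperplane misses the query by about $\eps$, so these observations do not reveal the target at that precision.
\item \textbf{Compatibility with the pointwise theory:} Each hard law satisfies Assumptions 1 and 3--5 of \citet{shulman2026} at almost every query. The constants in those assumptions deteriorate with $n$, so there is no conflict with asymptotics for a fixed law.
\item \textbf{Size of the gap:} For $d=4$ the exponent cannot exceed $4/7$. Under overlap, or under exact selection, it tends to one as $\beta$ grows.
\end{itemize}

\begin{corollary}[Sharp worst-case exponent]
\label{cor:exponent}
For $d\ge3$ and $\beta>0$, let $\Rcal(t)$ be the supremum of $\Rcal_n(W)$ over all $n$ and all context kernels with $D(W)\le tn$. Then
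\[
\lim_{t\to0}\frac{\log\Rcal(t)}{\log t}=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac4{d+3}\Big\}.
\]
\end{corollary}
\begin{proof}
The two exponents agree at $\beta=\beta_d$, and Proposition~\ref{prop:upper} bounds $\Rcal(t)$ from above. For $\beta\le\beta_d$, apply Proposition~\ref{prop:overlap} with $W\equiv1$ and $n=\lceil1/t\rceil$. For $\beta>\beta_d$, apply Proposition~\ref{prop:lower} with $n$ large and $D=tn$, and then let $\alpha$ tend to $(d-1)/2$.
\end{proof}

\section{Conclusion}

Under overlap, the design-averaged risk of clipped GC-LPR for the target $m_W$ can be improved by at most a constant factor, whatever the context kernel. For $d\ge3$, another estimator retains that rate with no design assumption when $\beta<2d/(d-1)$. Further smoothness does not improve the worst-case exponent in $D/n$.

Several cases remain open. We have not determined the distribution-free rate for $d\le2$ and $\beta>3$. At and above the threshold, the bounds differ by a subpolynomial factor in $n/D$. Finally, the lower bound uses specially constructed kernels with $D\ge n^{1-\vartheta}$. It does not decide how slowly $D$ may grow before the ceiling disappears, or whether the ceiling occurs for diffusion or exponential shortest-path kernels.

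\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Notation and Setup}

A dyadic number is an integer power of two. We write $x\sim y$ for adjacency in a graph.

Both lower bounds use the following form of Assouad's argument. Let $P_\sigma\in\Pcal_\beta(W)$, $\sigma\in\{\pm1\}^T$, share one law of $(Z,C)$. Let $E_t$, $t\in T$, be disjoint sets of queries such that $\sigma_tm_W\ge\delta>0$ on $E_t$ under $P_\sigma$. Suppose that $n\,\mathrm{KL}(P_\sigma,P_{\sigma'})\le K$ whenever $\sigma$ and $\sigma'$ differ in one sign. Then
\begin{equation}
\label{eq:assouad}
\Rcal_n(W)\ge\tfrac14e^{-K}\delta^2\sum_tP(E_t).
\end{equation}
Indeed, at a query in $E_t$ the sign of $\hat m$ is a test of $\sigma_t$, and a wrong sign costs at least $\delta^2$. With the other signs fixed, the two error probabilities sum to at least $e^{-K}/2$ \citep[Lemma~2.6]{tsybakov2009}. Averaging over $\sigma$ and the query gives \eqref{eq:assouad}.

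Our responses take values in $\{\pm1\}$. Two such variables with means $a,a'\in[-1/2,1/2]$ have divergence at most $2(a-a')^2$.

\subsection{Proof of Proposition~\ref{prop:overlap} (Minimax rate under overlap)}
\label{app:overlap}

\begin{proof}
Fix a query $(z,c)$. Put $g=\E\,W(c,C)$, and let $q$ be the Taylor polynomial of $u_c$ at $z$ of degree $p$. Define
\begin{align*}
S_n&=\frac1{nh^dg}\sum_iK_0(t_i)W(c,C_i)\,r_p(t_i)r_p(t_i)^\top,\\
T_n&=\frac1{nh^dg}\sum_iK_0(t_i)W(c,C_i)\,r_p(t_i)\,(Y_i-q(Z_i)).
\end{align*}
The set $\{t\in[-1,1]^d:z+ht\in[0,1]^d\}$ contains a cube of side $1/2$ with a corner at zero. Overlap therefore gives $\lambda_{\min}(\E S_n)\gtrsim1$. By \eqref{eq:model}, $\|\E T_n\|\lesssim h^\beta$. Since $W^2\le W$, every entry of $S_n$ and $T_n$ has variance $\lesssim(nh^dg)^{-1}$.

By Chebyshev's inequality, $\lambda_{\min}(S_n)\gtrsim1$ outside an event of probability $\lesssim(nh^dg)^{-1}$. Outside that event the unclipped error is $e_1^\top S_n^{-1}T_n$, and on it the clipped error is at most $2$. The risk at $(z,c)$ is thus $\lesssim h^{2\beta}+(nh^dg)^{-1}$. By Lemma~\ref{lem:diversity}(a), its average is $\lesssim h^{2\beta}+D/(nh^d)$. This proves the upper bound.

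For the converse, let $C$ be uniform on the set $S$ of Lemma~\ref{lem:diversity}(b), and let $Z$ be uniform and independent of $C$. Divide $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil(n/D)^{1/(2\beta+d)}\rceil$. On each cube place a rescaled smooth bump $\varphi_Q\ge0$ that equals a small multiple of $h^\beta$ on the concentric cube of side $h/2$. Choose the multiple so that all signed sums of the bumps lie in $\frac12\Hcal^\beta$. In context $c$, give $Y$ the mean $\sum_Q\sigma_{c,Q}\varphi_Q(Z)$.

Each target is a convex combination of these means, so the laws lie in $\Pcal_\beta(W)$. For $c\in S$, context $c$ has weight at least $2/3$ in its own target. Hence $\sigma_{c,Q}\,m_W(\cdot;c)\ge\varphi_Q/3$ on $Q$. Changing one sign gives $n\,\mathrm{KL}\lesssim nh^{2\beta+d}/|S|\lesssim1$. Now \eqref{eq:assouad} gives $\Rcal_n(W)\gtrsim h^{2\beta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:separated} (Large separated subfamilies)}
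\label{app:separated}

\begin{proof}
For each member $(z,u)$, consider the set $F$ on which $|u|\le\eps/2$. Given a set $\Pi$ of centers, retain the member if
\begin{equation}
\label{eq:retain}
\dist(z,\Pi)<\dist(F,\Pi).
\end{equation}
The retained members are separated. Otherwise $z_j\in F_i$ and $z_i\in F_j$ for two of them, which gives $\dist(z_i,\Pi)<\dist(z_j,\Pi)<\dist(z_i,\Pi)$. We will choose $\Pi$ at random.

\emph{Step 1: a tube of favorable centers.} Suppose that $g\in\R^d$ and $\delta>0$ satisfy
\begin{equation}
\label{eq:parab}
\delta+g^\top(y-z)\le|y-z|^2\qquad\text{for all }y\in F.
\end{equation}
Let $V$ be the set of points $a=z+tg+w$ with $1/8\le t\le1/4$ and $|w|\le\sqrt\delta/4$. For $a\in V$ and $y\in F$,
\[
|a-y|^2-|a-z|^2\ge\tfrac12|y-z|^2+\tfrac14\delta-\tfrac12\sqrt\delta\,|y-z|>0.
\]
Thus each $a\in V$ is closer to $z$ than to the closed set $F$. Also
\begin{equation}
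\label{eq:tube}
|a-z|\le\tfrac14(|g|+\sqrt\delta),\qquad \vol(V)\gtrsim(|g|+\sqrt\delta)\,\delta^{(d-1)/2}.
\end{equation}

\emph{Step 2: the case $\beta\le2$.} Let $g_0=\nabla u(z)$ if $\beta>1$, and $g_0=0$ otherwise. The Taylor remainder is $\lesssim|y-z|^\beta$. It is therefore at most $\eps/4+K|y-z|^2$ for some $K\ge1$ with $K\asymp\eps^{1-2/\beta}$. So \eqref{eq:parab} holds with $g=g_0/K$ and $\delta=\eps/(4K)\asymp\eps^{2/\beta}$.

All the tubes lie in one fixed ball and have volume $\gtrsim\eps^{d/\beta}$. Let $\Pi$ be a single uniform point of that ball. Each member is retained with probability $\gtrsim\eps^{d/\beta}$, as required.

\emph{Step 3: rescaling when $2<\beta\le3$.} For a member $(z,u)$ put
\[
R_0=\max_{j=0,1,2}\|\nabla^ju(z)\|^{1/(\beta-j)},
\]
using the operator norm for the Hessian. Then $\eps^{1/\beta}\le R_0\lesssim1$. For some $j\le2$ and some unit vector $e$, we have $|\partial_e^ju(z)|=R_0^{\beta-j}$.

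If $\kappa>0$ is a small enough constant, each $\nabla^iu$ with $i\le2$ differs from $\nabla^iu(z)$ by at most $R_0^{\beta-i}/2$ on the ball of radius $7\sqrt d\,\kappa R_0$ about $z$. For $i=2$ this is the H\"older condition, and for $i=1,0$ it follows by integration. We also take $\kappa$ so small that $\kappa R_0\le1$ for every member.

Let $R\in(\kappa R_0/2,\kappa R_0]$ be dyadic, and let $Q=z_Q+[0,R]^d$ be a dyadic subcube of $[0,1]^d$ containing $z$. Set
\[
v(y)=\frac{u(z_Q+Ry)}{K_1R^\beta},\qquad \delta=\frac{\eps}{K_1R^\beta},\qquad K_1=2(2/\kappa)^\beta,\qquad L=\log(e/\delta).
\]
On $[-3,4]^d$ we have $\|\nabla^iv\|\le1$ for $i\le2$, and $|\partial_e^jv|\gtrsim1$. On each line parallel to $e$, the function $v$ is therefore bounded away from zero, or has slope bounded away from zero, or is uniformly convex or concave. In all three cases,
\begin{equation}
\label{eq:sublevel}
\vol\{y\in[-3,4]^d:|v(y)|\le t\}\lesssim\sqrt t\qquad(t>0).
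\end{equation}

From now on $z$ denotes the rescaled point, so $v(z)=\delta\le1$. Let $F=\{y\in[0,1]^d:|v(y)|\le\delta/2\}$. By Taylor's theorem, \eqref{eq:parab} holds with $g=\nabla v(z)$ and with $\delta/2$ in place of $\delta$. Let $r$ be the least dyadic number that is at least $|g|+\sqrt\delta$. Then $\sqrt\delta\le r\le2$.

\emph{Step 4: the neighborhood of $F$ is small.} Let $U$ be the $r$-neighborhood of $F\cup\{z\}$. We claim that $\vol(U)\lesssim rL$. Expanding $v$ about a point $y\in U$ gives
\[
|v(y)|\le2r^2+r|\nabla v(y)|.
\]
By \eqref{eq:sublevel}, the part of $U$ on which $\max_i|\partial_iv|\le r$ has volume $\lesssim r$. The rest is covered by the $O(L)$ sets
\[
U_{i,\sigma}=\{y\in U:\ |\partial_iv(y)|>\sigma,\ \max_l|\partial_lv(y)|\le2\sigma\},
\]
where $1\le i\le d$ and $\sigma\in[r,1]$ is dyadic. On $U_{i,\sigma}$ we have $|v|\lesssim r\sigma$.

Cut each line parallel to the $i$th axis into intervals of length $\sigma/2$. On an interval that meets $U_{i,\sigma}$, we have $\sigma/2\le|\partial_iv|\le3\sigma$. Hence $|v|\lesssim\sigma^2$ on the whole interval, and $U_{i,\sigma}$ occupies a fraction $\lesssim r/\sigma$ of it. By Fubini's theorem and \eqref{eq:sublevel}, $\vol(U_{i,\sigma})\lesssim(r/\sigma)\sigma=r$. This proves the claim.

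\emph{Step 5: counting.} Group the members by $(R,Q,r)$. Within one group, work in the common rescaled coordinates and let $\Pi$ be a Poisson process of intensity $1/(rL)$. Condition \eqref{eq:retain} holds if $U$ contains exactly one point of $\Pi$ and this point lies in $V\subset U$. By \eqref{eq:tube} and Step~4, that event has probability
\[
\frac{\vol(V)}{rL}\exp\Big(-\frac{\vol(U)}{rL}\Big)\gtrsim\frac{\delta^{(d-1)/2}}{L}.
\]
Let $M$ be the largest size of a separated subfamily. Each group then has $\lesssim ML\delta^{-(d-1)/2}$ members. For each $R$ there are $R^{-d}$ cubes and $O(L)$ values of $r$. Writing $x=R\eps^{-1/\beta}$, we obtain
\[
N\lesssim M\,\eps^{-d/\beta}\sum_{x}x^{\beta(d-1)/2-d}\log^2(2+x),
\]
where $x$ runs through a geometric progression of ratio two with $1\lesssim x\le\eps^{-1/\beta}$. The sum is bounded if $\beta<\beta_d$. It is $\lesssim\log^3(e/\eps)$ if $\beta=\beta_d$, and then $d/\beta=(d-1)/2$.

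Finally, let $d\ge3$ and $\beta>\beta_d$. The ball $\Hcal^\beta$ lies in a constant multiple of $\Hcal^{\beta_d}$. Dividing $\eps$ and all the $u_i$ by that constant reduces this case to $\beta=\beta_d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper} (Distribution-free upper bound)}
\label{app:upper}

\begin{proof}
For a query $(z,c)$ with kept set $I$, define
\[
\omega=\sup\Big\{u(z):u\in\Hcal^\beta,\ \sum_{i\in I}u(Z_i)^2\le1\Big\}\le1.
\]
The vectors $(u(z),(u(Z_i))_{i\in I})$ with $u\in\Hcal^\beta$ form a compact, convex, symmetric set. The minimax theorem gives
\begin{align*}
&\inf_\ell\Big\{\|\ell\|_2+\sup_u\Big|u(z)-\sum_{i\in I}\ell_iu(Z_i)\Big|\Big\}\\
&\qquad=\sup_{u,\ \|e\|_2\le1}\ \inf_\ell\Big\{u(z)-\sum_{i\in I}\ell_i\big(u(Z_i)-e_i\big)\Big\}=\omega.
\end{align*}
So the minimum in \eqref{eq:thinned} is at most $\omega^2$. Condition on the query, on $I$ and on the $Z_i$, but not on the $C_i$. By \eqref{eq:model}, the kept responses are independent with means $u_c(Z_i)$ and variances at most one. The conditional risk is therefore at most $\omega^2$.

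Treat the query as observation $n+1$. Given the contexts, join each pair $i\ne j$ independently with probability $W(C_i,C_j)$. Define $\omega_i$ as above, with query point $Z_i$ and with the neighbors of $i$ as the kept set. By exchangeability, the risk is at most $(n+1)^{-1}\E\sum_i\omega_i^2$.

Put $L=\log(en/D)$. Given the contexts, \eqref{eq:diversity} shows that a set of $t\ge2D$ vertices spans at least $(t^2/D-t)/2\ge t^2/(4D)$ edges in expectation. By Chernoff's bound, it spans at most $t^2/(8D)$ edges with probability at most $e^{-t^2/(32D)}$. There are at most $e^{tL}$ such sets. So, outside an event of probability at most $\sum_{t\ge96DL}e^{-2tL}\lesssim D/n$, every set of $t\ge96DL$ vertices spans more than $t^2/(8D)$ edges. The exceptional event contributes $O(D/n)$ to the risk, and we work on its complement.

Fix $\eps\in(0,1]$. For each $i$ with $\omega_i>\eps$, choose $u_i\in\Hcal^\beta$ with $u_i(Z_i)=\eps$ and $\sum_{j\sim i}u_i(Z_j)^2\le1$. At most $4\eps^{-2}$ neighbors $j$ of $i$ have $|u_i(Z_j)|>\eps/2$. A separated subfamily of size $t$ therefore spans at most $4t\eps^{-2}$ edges, which forces $t\lesssim D(\eps^{-2}+L)$. By Lemma~\ref{lem:separated},
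\[
\#\{i:\omega_i>\eps\}\lesssim D\,\chi(\eps)\,(\eps^{-2}+L).
\]
Integrating, for any $\eps_*\in(0,1]$,
\begin{equation}
\label{eq:integrate}
\frac1{n+1}\sum_i\omega_i^2\lesssim\eps_*^2+\frac Dn\int_{\eps_*}^1\chi(\eps)\,(\eps^{-1}+L\eps)\,d\eps.
\end{equation}

Let $(s,j)=(d/\beta,0)$ in the first case of the proposition, and $(s,j)=((d-1)/2,3)$ in the second. Take $\eps_*=(L^jD/n)^{1/(2+s)}$. If $\eps_*>1$, the claim follows from $\omega\le1$. Otherwise $\chi(\eps)\lesssim L^j\eps^{-s}$ on $[\eps_*,1]$. The integral in \eqref{eq:integrate} is then
\[
\lesssim L^j\eps_*^{-s}\big(1+L\eps_*^{\min(s,1)}\big)\lesssim L^j\eps_*^{-s}.
\]
So the risk is $\lesssim\eps_*^2$, which is the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linked} (Dense sets contain linked pairs)}
\label{app:linked}

A Fourier transform in $\phi$ reduces the count to a family of quadratic forms. We show that these forms are nonnegative at offset zero, and then bound the effect of the offset. We use both $2\alpha<k$ and $\alpha<k-1$; the latter holds because $k\ge2$.

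\begin{proof}
For $s,s'\in\R^k$, let $|s\wedge s'|$ be the area of the parallelogram they span. Put
\[
P=|s\wedge s'|^{-\alpha},\quad J=|s-s'|^{2\alpha-k},\quad \Theta=\frac{|s'|^2-|s|^2}{|s-s'|^2},\quad \rho=(|s|^2+|s'|^2)^{1/2}.
\]
For $\tau\in\R$ and bounded, compactly supported $g:\R^k\to\mathbb C$, define the Hermitian form
\[
Q_\tau(g)=\iint PJ\,e^{i\tau\Theta}\,\overline{g(s)}\,g(s')\,ds\,ds'.
\]

\emph{Step 1: a bound near the diagonal.} We claim that for every $t>0$,
\begin{equation}
\label{eq:schur}
\iint_{|s-s'|\le t\rho}PJ\,|g(s)|\,|g(s')|\,ds\,ds'\lesssim\min(1,t)^\alpha\,\|g\|_2^2.
\end{equation}
The restricted kernel is symmetric, rotation invariant and homogeneous of degree $-k$. Schur's test with the weight $|s|^{-k/2}$ bounds its norm by the integral of
\[
|s'_\perp|^{-\alpha}\,|s'-e_1|^{2\alpha-k}\,|s'|^{-k/2}
\]
over $\{s':|s'-e_1|\le t\rho(e_1,s')\}$, where $s'_\perp$ is the component orthogonal to $e_1$. The singularity along the axis is integrable because $\alpha<k-1$. The integrand has degree $-\alpha-k/2>-k$ at the origin, degree $\alpha-k>-k$ at $e_1$, and degree $\alpha-3k/2<-k$ at infinity. Its integral over $\R^k$ is therefore finite. For $t\le1/4$ the region lies in $\{|s'-e_1|\le3t\}$, where the integral is $\lesssim t^\alpha$. This proves \eqref{eq:schur}. Taking $t=2$ shows that $Q_\tau(g)$ converges absolutely.

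\emph{Step 2: the perturbation away from the diagonal.} Fix a smooth $\zeta_0:[0,\infty)\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1,\infty)$. For $M\ge1$, put
\[
\zeta=\zeta_0\Big(\frac{M^2\tau^2\rho^2}{|s-s'|^2}\Big),\qquad E=J\,\zeta\,(e^{i\tau\Theta}-1).
\]
We have $\Theta=(s'-s)^\top(s'+s)/|s-s'|^2$ and $|s\pm s'|\le\sqrt2\rho$. So the derivatives of order $j\ge0$ in $(s,s')$ satisfy
\[
|\nabla^j\Theta|\lesssim\frac{\rho}{|s-s'|^{1+j}},\qquad \Big|\nabla^j\frac{\rho^2}{|s-s'|^2}\Big|\lesssim\frac{\rho^2}{|s-s'|^{2+j}}.
\]
On the support of $\zeta$ we have $|\tau|\rho/|s-s'|\le1/M$. Hence
\[
|\nabla^jE|\lesssim M^{-1}|s-s'|^{2\alpha-k-j}\qquad(0\le j\le4k),
\]
with constants that do not depend on $\tau$ or $M$.

By a smooth partition of unity, write $E=\sum_rE_r$ over dyadic $r$, with $E_r$ supported where $r/2\le|s-s'|\le2r$. Let $B_r=(1-r^2\Delta)^k$. Applying $B_r$ to $E_r$ in both variables gives a kernel of size $\lesssim M^{-1}r^{2\alpha-k}$, supported where $|s-s'|\le2r$. Its operator norm on $L^2$ is $\lesssim M^{-1}r^{2\alpha}$. Thus, for compactly supported $f\in L^2$,
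\begin{align*}
|\langle Ef,f\rangle|&\lesssim\frac1M\sum_rr^{2\alpha}\|B_r^{-1}f\|_2^2
\lesssim\frac1M\int\sum_r\frac{r^{2\alpha}}{(1+r^2|\theta|^2)^{2k}}\,|\hat f(\theta)|^2\,d\theta\\
&\lesssim\frac1M\int|\theta|^{-2\alpha}|\hat f(\theta)|^2\,d\theta.
\end{align*}
Since $0<2\alpha<k$, the last integral is a positive constant times the Riesz energy $\langle Jf,f\rangle$. Fix $M$ so large that $J/2+E$ is positive semidefinite on these functions, for every $\tau$.

\emph{Step 3: multiplication by $P$ preserves positivity.} Expanding $(1-x^2)^{-\alpha/2}$ gives
\[
P=\sum_{j\ge0}a_j\,(|s|\,|s'|)^{-\alpha}\Big(\frac{s^\top s'}{|s|\,|s'|}\Big)^{2j},\qquad a_j\ge0.
\]
Each term is nonnegative and is a finite sum of products $q(s)q(s')$, with $q$ real and $|s|^\alpha q(s)$ bounded. Since $2\alpha<k$, each function $qg$ lies in $L^2$. By Step~2 and dominated convergence, both $PJ$ and $P(J/2+E)$ define nonnegative forms. Now write
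\[
Je^{i\tau\Theta}=J/2+(J/2+E)+J(1-\zeta)(e^{i\tau\Theta}-1).
\]
The last term is supported where $|s-s'|\le2M|\tau|\rho$. By \eqref{eq:schur}, there is a constant $K$ such that
\begin{equation}
\label{eq:form}
Q_0(g)\ge0,\qquad Q_\tau(g)\ge\tfrac12Q_0(g)-K|\tau|^\alpha\|g\|_2^2.
\end{equation}

\emph{Step 4: the Fourier formula.} For $\xi\in\R^{k+1}$, let $g_\xi(s)=\int\one_A(s,\phi)e^{-i\xi^\top\phi}\,d\phi$. By Plancherel's theorem, $\int\|g_\xi\|_2^2\,d\xi=(2\pi)^{k+1}\vol(A)$, and
\[
\int\one_A(s,\phi)\one_A(s',\phi+\psi)\,d\phi=(2\pi)^{-k-1}\int\overline{g_\xi(s)}\,g_\xi(s')\,e^{i\xi^\top\psi}\,d\xi.
\]
Almost every $\xi$ can be written as $\lambda(1,o)$ with $\lambda\ne0$ and $o\in\R^k$. By \eqref{eq:psi},
\[
\xi^\top\psi=\lambda\psi(o)=\lambda\eps\,\Theta(s-o,s'-o)+\lambda\,b^\top(o-s).
\]
The Fourier transform of $|b|^{\alpha-k+1}$ on $\R^{k-1}$ is a positive multiple of $|\cdot|^{-\alpha}$. The component of $o-s$ orthogonal to $s-s'$ has length
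\[
H=\frac{|(s-o)\wedge(s'-o)|}{|s-s'|}.
\]
Integration over $b$ thus produces the factor $(|\lambda|H)^{-\alpha}$. Hence, for a constant $K'>0$,
\begin{equation}
\label{eq:fourier}
\Lambda(A\times A)=K'\int|\lambda|^{-\alpha}\,Q_{\lambda\eps}\big(g_\xi(\cdot+o)\big)\,d\xi.
\end{equation}

To justify the interchanges, write $|b|^{\alpha-k+1}$ as a positive mixture of centered Gaussians. For one Gaussian and fixed $s,s'$, the integral over $(b,\xi)$ converges absolutely. The Fourier transforms of the Gaussians are positive, so it remains to check that the integral over $(\xi,s,s')$ in \eqref{eq:fourier} converges absolutely. For $s,s'\in[0,1]^k$ we have $|s-s'|\lesssim\rho(s-o,s'-o)/(1+|o|)$. By \eqref{eq:schur}, the absolute integral is $\lesssim\int|\xi|^{-\alpha}\|g_\xi\|_2^2\,d\xi$. This is finite by Plancherel's theorem, since $\|g_\xi\|_2\le1$ and $\alpha<k+1$.

\emph{Step 5: conclusion.} Insert \eqref{eq:form} into \eqref{eq:fourier}. In the error term the powers of $|\lambda|$ cancel, leaving $O(\eps^\alpha\vol(A))$. The main term has a nonnegative integrand in $\xi$, so we may restrict it to $|\xi|\le1/(2\sqrt{k+1})$. There $|\xi^\top\phi|\le1/2$ on $\Omega$, and so
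\[
\operatorname{Re}\,\overline{g_\xi(s)}\,g_\xi(s')\ge\cos(1)\,g_0(s)\,g_0(s').
\]
The kernel $|s-s'|^{\alpha-k}(|\lambda|H)^{-\alpha}$ is $\gtrsim1$ there, because $|\lambda|H\le|\lambda|\,|o-s|\lesssim1$. Since $\int g_0=\vol(A)$, the main term is $\gtrsim\vol(A)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph} (Finite graphs with smooth witnesses)}
\label{app:graph}

\begin{proof}
The measure $\Lambda$ is invariant under exchanging the two ends of a pair. On its support $|b|\le\sqrt k$, because $b$ is a projection of the slope of $\psi$. Hence, for any Borel set $A\subset\Omega$, any $r>0$ and any measurable choice of centers $s_0(x)$,
\begin{equation}
\label{eq:spread}
\Lambda\{(x,x'):x\in A,\ |s'-s_0(x)|\le r\}\lesssim r^\alpha\vol(A).
\end{equation}
Together with Lemma~\ref{lem:linked}, this shows that $\Lambda(\Omega\times\Omega)\asymp1$ for small $\eps$. Normalize $\Lambda$ to a probability measure. By the same lemma, there is $\theta\asymp\eps^\alpha$ such that $\Lambda(A\times A)\gtrsim\theta^2$ whenever $\vol(A)\ge\theta$.

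Let $\ell=\lceil(2N_*)^{1/(2k+1)}\rceil$, and divide $\Omega$ into $N_0=\ell^{2k+1}$ cubes of side $1/\ell$. Draw $TN_0$ independent pairs from $\Lambda$, where the integer $T\asymp\theta^{-2}$ has a large enough constant. A given union of at least $\theta N_0$ cubes then contains no drawn pair with probability at most $8^{-N_0}$. With probability at least $3/4$, every such union contains both ends of a drawn pair.

Call a cube \emph{bad} in either of two cases:
\begin{enumerate}
\item[(i)] it contains an end of a drawn pair whose two $s$-coordinates are within distance $r$;
\item[(ii)] it contains ends of two different drawn pairs whose other ends have $s$-coordinates within distance $r$.
\end{enumerate}
By \eqref{eq:spread}, the expected number of bad cubes is
\[
\lesssim TN_0r^\alpha+(TN_0)^2\,r^\alpha/N_0\lesssim T^2r^\alpha N_0.
\]
Choose $r\asymp T^{-2/\alpha}\asymp\eps^4$ so that this expectation is at most $N_0/8$. Then some outcome has the property of the previous paragraph and has at most $N_0/2$ bad cubes. Fix such an outcome.

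The vertices of $G$ are the centers of the cubes that are not bad. Two vertices are adjacent when a drawn pair joins their cubes. Then $N_*\le N\lesssim N_*$ and $\ind(G)<\theta N_0\lesssim\eps^\alpha N$.

For $B$ large and $\eps_0$ small, we have $\ell\ge r^{-p-1}$ and $\sqrt k/\ell\le r/4$. By (i) and (ii), $G$ then has no loops, and the points $z_x$ of \eqref{eq:flag} are $r/2$-separated within each closed neighborhood.

Adjacent vertices $x,y$ lie within $O(1/\ell)$ of a linked pair, so $|u_x(z_y)|\lesssim1/\ell$. Let $\varphi$ be a smooth bump with $\varphi(0)=1$, supported in the ball of radius $1/5$. Replace $u_x$ by
\[
u_x-\sum_{y\sim x}u_x(z_y)\,\varphi\big((\cdot-z_y)/r\big).
\]
The bumps have disjoint supports that avoid $z_x$. The new function equals $\eps$ at $z_x$ and vanishes at $z_y$ for $y\sim x$. The correction has derivatives of size $\lesssim r^{-p-1}/\ell\le1$ up to order $p+1$.

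Finally, apply a fixed affine change of variables that takes all the points into $[1/4,3/4]^d$. Multiply each function by a fixed smooth, compactly supported cutoff that equals one on $[0,1]^d$, and by a constant $\kappa>0$ small enough to place it in $\Hcal^\beta$. Carrying out the construction with $\eps/\kappa$ in place of $\eps$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (Lower bound at every smoothness level)}
\label{app:lower}

\begin{proof}
Put $\eps=\kappa(D/n)^{1/(2+\alpha)}$ for a small constant $\kappa\le\min(\eps_0,1/10)$. Take $N_*=n\eps^2$ and $\vartheta=1/(B+2)$. Then $\eps^{-B-2}\lesssim n^{1/(2+\alpha)}$, so $N_*\ge\eps^{-B}$ for large $n$. Let $G$ be the graph of Lemma~\ref{lem:graph}, with vertex set $V$ of size $N$.

\emph{The kernel.} We split each vertex into several contexts, so that the vertex and each of its neighbors see different averages of its responses. Let $\Ccal=V\times(V\cup\{0\})$. For $y\in V$, define $w_y(0)=1/4$, $w_y(y)=1$, and $w_y(i)=1/2$ for all other $i$. Set
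\[
W\big((x,i),(y,j)\big)=
\begin{cases}
1&\text{if }x=y,\\
w_y(i)\,w_x(j)&\text{if }x\sim y,\\
0&\text{otherwise}.
\end{cases}
\]
This is a context kernel, and $W\ge1/16$ whenever $x=y$ or $x\sim y$. Applying the Motzkin--Straus identity to the $V$-marginal of $\mu$ in \eqref{eq:diversity} gives
\[
D(W)\le16\ind(G)\lesssim\eps^\alpha N\lesssim n\eps^{2+\alpha}.
\]
Hence $D(W)\le D$ if $\kappa$ is small enough.

\emph{The design.} Let $\pi_0=1/2$ and $\pi_i=1/(2N)$ for $i\in V$. Give the context $(x,i)$ probability $\pi_i/N$. Given this context, let $Z$ have an infinitely differentiable density that does not depend on $i$ and is positive exactly on a small open ball $B_x\subset(0,1)^d$ about $z_x$. Take the balls so small that they are disjoint within each closed neighborhood, and that $u_x\ge\eps/2$ on $B_x$.

\emph{The responses.} Fix $\sigma\in\{\pm1\}^V$. For $z\in B_x$, define the numbers $m_{x,i}(z)$ by the $N+1$ linear equations
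\begin{equation}
\label{eq:system}
\sum_i\pi_im_{x,i}(z)=\sigma_xu_x(z),\qquad
\frac{\sum_i\pi_iw_y(i)\,m_{x,i}(z)}{\sum_i\pi_iw_y(i)}=\one\{y\sim x\}\,\sigma_yu_y(z)\quad(y\in V).
\end{equation}
The system is nonsingular. Indeed, a solution of the homogeneous system has $\pi_ym_{x,y}=\pi_0m_{x,0}/2$ for all $y$, and the first equation then forces it to vanish. At $z=z_x$ the last $N$ right-hand sides are zero, and the solution is
\[
m_{x,0}=\frac{4(N+1)}{N+2}\,\sigma_x\eps,\qquad m_{x,y}=-\frac{2N}{N+2}\,\sigma_x\eps\quad(y\in V).
\]
This solution depends on $\sigma$ only through $\sigma_x$. By continuity, we can shrink the balls so that two properties hold on $B_x$ for all $\sigma$. First, $|m_{x,i}|\le5\eps\le1/2$. Second, changing a sign other than $\sigma_x$ changes $m_{x,i}$ by at most $\eps/\sqrt N$. Let $P_\sigma$ give $Y\in\{\pm1\}$ the conditional mean $m_{x,i}(Z)$ in context $(x,i)$.

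\emph{The targets.} A query context $(y,j)$ puts weight only on contexts $(x,i)$ with $x=y$ or $x\sim y$, and the corresponding balls $B_x$ are disjoint. On $B_y$, the first equation of \eqref{eq:system} shows that the target is $\sigma_yu_y$. On $B_x$ with $x\sim y$, the factor $w_x(j)$ cancels, and the equation indexed by $y$ gives the same conclusion. Thus
\[
m_W(\cdot;(y,j))=\sigma_yu_y\in\Hcal^\beta
\]
wherever the target is defined, and $P_\sigma\in\Pcal_\beta(W)$.

On $B_y$, the density of $Z$ and the conditional mean weight are smooth and positive, and the weighted residual second moment is continuous. This verifies the pointwise assumptions mentioned after the proposition.

Changing one sign gives
\[
n\,\mathrm{KL}\le2n\Big(\frac{100\eps^2}{N}+\frac{\eps^2}{N}\Big)\lesssim1,
\]
because $N\ge n\eps^2$. Apply \eqref{eq:assouad} with $\delta=\eps/2$ and $E_y=B_y\times(\{y\}\times(V\cup\{0\}))$. These sets have total probability one, so
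\[
\Rcal_n(W)\gtrsim\eps^2\asymp(D/n)^{2/(2+\alpha)}.\qedhere
\]
\end{proof}

\end{document}
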